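\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\VMCAP}{VMCAP}

\begin{document}

\title{A short proof of the capacity formulas for multi-NUMA virtual machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gudkov, Ponomareva and Pospelov obtained closed formulas for the number of
identical symmetric multi-NUMA virtual machines that fit into a partly occupied
server. Their formulas cover seven combinations of physical and virtual
topology, as well as complete topologies of any size. We give a short,
self-contained proof of all of them, for arbitrary non-negative integer node
capacities. Apart from an observation on independent choices, the only tool is
the classical wrap-around rule: lay out the units of capacity on a circle and
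color them periodically. The hardest case, that of 2-node machines on the
crossed cube $CQ_3$, yields to this rule once the eight nodes are put in a
suitable circular order. The answer then takes the form
$\min(\lfloor N/2\rfloor,N-M)$, where $N$ is the total capacity and $M$ is the
largest capacity of three consecutive nodes.
\end{abstract}

\section{Introduction}

A large server consists of several NUMA nodes, each with its own cores and
memory, and only some pairs of these physical (pNUMA) nodes may be directly
linked. A large virtual machine (VM) likewise consists of several virtual
(vNUMA) nodes. These must be hosted on different pNUMA nodes, with linked
virtual nodes going to linked physical ones. We consider symmetric VMs, in
which all vNUMA nodes have the same resource demand.

How many more VMs of one type will a server accept? The answer measures the
space that a cloud provider can still sell, and it serves as an objective when
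VMs are rearranged within a cluster \cite{zhu,sun}. Gudkov, Ponomareva and
Pospelov \cite{gpp} answered the question by closed formulas for seven
combinations of topologies met in practice. Five of these combinations are
instances of two families that they solve in general: complete graphs in
complete graphs, and single edges in complete bipartite graphs.

Most of the effort in \cite{gpp} goes into two cases:
\begin{itemize}
\item For complete graphs, a recurrence is proved by a three-way case analysis
that involves shifting capacity between vertices and a greedy iteration. The
closed formula is then deduced from it.
\item For 2-vNUMA VMs on the crossed cube, the proof uses a vertex-merging
lemma, a normalization lemma, a formula for the ladder graph, and finally an
optimization over the multiplicities of two remaining edges.
\end{itemize}

In this article both cases are obtained directly from the wrap-around rule of
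scheduling theory \cite{mcnaughton}, which we prove in a few lines. Its use for
complete graphs is standard. The new point is that it also handles the crossed
cube. When the vertices are put on a circle in the order $1,3,5,7,2,4,6,8$, an
optimal solution is found by pairing diametrically opposite units of capacity,
after adjusting the capacity of at most one vertex. No auxiliary graph,
induction or theorem of matching theory is needed.

\section{Formal definition}

Let the simple graphs $G$ and $g$ describe the physical and the virtual
topology, and let $V=V(G)$. The capacity $b_i\in\mathbb{Z}_{\geqslant0}$ says
how many vNUMA nodes still fit on vertex $i\in V$. We write
$b(S)=\sum_{i\in S}b_i$ and $N=b(V)$.

\begin{definition}[\cite{gpp}]
A \emph{placement} is a subgraph of $G$ isomorphic to $g$. The number
$\VMCAP(G,g,b)$ is the greatest length of a list of placements, repetitions
allowed, that uses each vertex $i$ at most $b_i$ times.
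\end{definition}

We keep the vertex numbering of \cite{gpp}. The square $C_4$ and the enhanced
cube $Q_{3,3}$ are the complete bipartite graphs $K_{2,2}$ and $K_{4,4}$, with
the odd vertices on one side and the even vertices on the other. The crossed
cube $CQ_3$ has vertices $1,\dots,8$ and edges
\begin{equation}\label{eq:edges}
12,\ 34,\ 56,\ 78,\ 14,\ 23,\ 36,\ 45,\ 58,\ 67,\ 17,\ 28.
\end{equation}

The main result of \cite{gpp} is that the formulas listed in
Table~\ref{tab:main} hold for every capacity vector $b$. We prove them in the
order shown.

\begin{table}[ht]
\centering
\caption{The seven combinations and the two general families}
\label{tab:main}
\begin{tabular}{llll}
\hline
$G$ & $g$ & Formula here & Formula in \cite{gpp}\\
\hline
$C_4$ & $K_2$ & \eqref{eq:c4} & (5)\\
$K_4$ & $K_2$ & \eqref{eq:k42} & (8)\\
$K_4$ & $K_3$ & \eqref{eq:k43} & (9)\\
$CQ_3$ & $K_2$ & \eqref{eq:cq}, \eqref{eq:cqold} & (11)\\
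$CQ_3$ & $C_4$ & \eqref{eq:cqc4} & (13)\\
$Q_{3,3}$ & $K_2$ & \eqref{eq:q2} & (14)\\
$Q_{3,3}$ & $C_4$ & \eqref{eq:q4} & (16)\\
\hline
$K_n$ & $K_k$ & \eqref{eq:kn}, \eqref{eq:rec} & (7), (6)\\
$K_{m,n}$ & $K_2$ & \eqref{eq:kmn} & (15)\\
\hline
\end{tabular}
\end{table}

\section{\texorpdfstring{$\VMCAP(C_4,K_2,b)$}{VMCAP(C4, K2, b)}}

In four of the seven combinations a placement amounts to two independent
choices. For a family $\mathcal X$ of non-empty subsets of $V$, let
$\nu(\mathcal X)$ be the greatest length of a list of its members that uses
each vertex $i$ at most $b_i$ times.

\begin{lemma}\label{lem:choice}
Suppose that the vertex sets of the placements are exactly the unions
$X\cup Y$ with $X\in\mathcal X$ and $Y\in\mathcal Y$, where no member of
$\mathcal X$ meets a member of $\mathcal Y$. Then
$\VMCAP(G,g,b)=\min(\nu(\mathcal X),\nu(\mathcal Y))$.
\end{lemma}

\begin{proof}
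A list of $t$ placements splits into $t$ members of $\mathcal X$ and $t$
members of $\mathcal Y$. Conversely, two such lists draw on disjoint sets of
vertices, so they can be joined term by term.
\end{proof}

An edge of $C_4$ is one odd vertex together with one even vertex. Taking
families of singletons in Lemma~\ref{lem:choice} gives
\begin{equation}\label{eq:c4}
\VMCAP(C_4,K_2,b)=\min(b_1+b_3,\ b_2+b_4).
\end{equation}

\section{\texorpdfstring{$\VMCAP(K_4,K_2,b)$ and $\VMCAP(K_4,K_3,b)$}
{VMCAP(K4, K2, b) and VMCAP(K4, K3, b)}}

We first state the wrap-around rule in a form that will also serve in the next
section. When $V$ is arranged on a circle, an \emph{arc} is a set of
consecutive vertices.

\begin{lemma}\label{lem:wrap}
Arrange $V$ on a circle. Let $\mathcal A$ be a family of arcs such that every
vertex, and every pair of non-adjacent vertices, lies in some member of
$\mathcal A$. If integers $k\geqslant1$, $t\geqslant0$ and a capacity vector
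$c$ satisfy
\[
c(V)\geqslant kt
\quad\text{and}\quad
c(A)\leqslant t\ \text{ for all }A\in\mathcal A,
\]
then $\VMCAP(G,K_k,c)\geqslant t$.
\end{lemma}

\begin{proof}
Assume $t\geqslant1$, and lower the capacities so that $c(V)=kt$. Go once
around the circle, laying down $c_i$ tokens for each vertex $i$, and color the
tokens $1,\dots,t,\,1,\dots,t,\,\dots$ in turn. The pattern closes up after
exactly $k$ periods, so any $t$ cyclically consecutive tokens have different
colors. In particular, no color repeats within an arc of $\mathcal A$. Hence
the $k$ tokens of each color belong to distinct, pairwise adjacent vertices,
and the $t$ colors give $t$ placements.
\end{proof}

\begin{lemma}\label{lem:kn}
Let $1\leqslant k\leqslant n$, and number the vertices of $K_n$ so that
$b_1\geqslant\dots\geqslant b_n$. Then
\begin{equation}\label{eq:kn}
\VMCAP(K_n,K_k,b)=\min_{0\leqslant r<k}
\left\lfloor\frac{b_{r+1}+\dots+b_n}{k-r}\right\rfloor.
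\end{equation}
\end{lemma}

\begin{proof}
A placement contains at least $k-r$ of the vertices $r+1,\dots,n$, so every
term on the right is an upper bound.

Let $t$ be the smallest term, put $c_i=\min(b_i,t)$, and let $r$ be the number
of vertices with $b_i>t$. If $r\geqslant k$, then $c(V)\geqslant kt$.
Otherwise
\[
c(V)=rt+b_{r+1}+\dots+b_n\geqslant rt+(k-r)t=kt.
\]
Now apply Lemma~\ref{lem:wrap} with the single vertices as arcs.
\end{proof}

For $n=4$, with the capacities still in decreasing order, we obtain
\begin{align}
\VMCAP(K_4,K_2,b)&=\min\bigl(\lfloor N/2\rfloor,\ N-b_1\bigr),\label{eq:k42}\\
\VMCAP(K_4,K_3,b)&=\min\begin{pmatrix*}[l]
\lfloor N/3\rfloor,\\ \lfloor (N-b_1)/2\rfloor,\\ N-b_1-b_2
\end{pmatrix*}.\label{eq:k43}
\end{align}

The recursive form of the answer also follows:
\begin{multline}\label{eq:rec}
\VMCAP(K_n,K_k,b)=\\
\begin{cases}
\lfloor N/k\rfloor, & \text{if }\lfloor N/k\rfloor\geqslant b_1,\\
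\VMCAP(K_{n-1},K_{k-1},(b_2,\dots,b_n)), & \text{otherwise.}
\end{cases}
\end{multline}
In the first case, Lemma~\ref{lem:wrap} with $c=b$ attains the upper bound
$\lfloor N/k\rfloor$. In the second case $N<kb_1$, so $k\geqslant2$ and
$(N-b_1)/(k-1)<N/k$. The term $r=0$ can thus be dropped from \eqref{eq:kn},
and what is left is \eqref{eq:kn} for the smaller instance.

\section{\texorpdfstring{$\VMCAP(CQ_3,K_2,b)$}{VMCAP(CQ3, K2, b)}}
\label{sec:cq}

Arrange the vertices of $CQ_3$ on a circle in the order
\[
1,\ 3,\ 5,\ 7,\ 2,\ 4,\ 6,\ 8
\]
(Fig.~\ref{fig:circle}). The first four edges in \eqref{eq:edges} are the
pairs at circular distance $4$, and the other eight are the pairs at distance
$3$. Call an arc of three vertices a \emph{triple}. Then two vertices are
non-adjacent exactly when they lie in a common triple, so
Lemma~\ref{lem:wrap} applies with the eight triples as $\mathcal A$.

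\begin{figure}[ht]
\centering
\begin{tikzpicture}
\foreach \v/\a in {1/135,3/90,5/45,7/0,2/-45,4/-90,6/-135,8/180}
  \node[circle,draw,inner sep=2pt] (v\v) at (\a:1.5) {$\v$};
\foreach \i/\j in {1/2,3/4,5/6,7/8}
  \draw[very thick] (v\i)--(v\j);
\foreach \i/\j in {1/4,2/3,3/6,4/5,5/8,6/7,1/7,2/8}
  \draw (v\i)--(v\j);
\draw[dashed] (145:1.95) arc (145:35:1.95);
\node at (90:2.2) {$A$};
\node at (-90:2.0) {$v$};
\end{tikzpicture}
\caption{$CQ_3$ on a circle, with its four diameters in bold. No triple
through the vertex $v$ meets the opposite triple $A$.}
\label{fig:circle}
\end{figure}

\begin{lemma}\label{lem:cq}
Let $M$ be the largest total capacity of a triple. Then
\begin{equation}\label{eq:cq}
\VMCAP(CQ_3,K_2,b)=\min\bigl(\lfloor N/2\rfloor,\ N-M\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix a triple $A$ with $b(A)=M$. Every edge uses two units of capacity, at
least one of them outside $A$, so both terms are upper bounds.

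If $2M\leqslant N$, apply Lemma~\ref{lem:wrap} with $c=b$ and
$t=\lfloor N/2\rfloor\geqslant M$.

If $2M>N$, form $c$ from $b$ by adding $2M-N$ dummy units to the vertex $v$
opposite the middle of $A$. Then $c(A)=c(V\setminus A)=M$. The triples through
$v$ lie in $V\setminus A$ and the other triples are unchanged, so every triple
still has capacity at most $M$. Lemma~\ref{lem:wrap} gives $M$ edges.
Discarding the at most $2M-N$ edges that use a dummy unit leaves at least
$N-M$ edges within the capacities $b$.
\end{proof}

The formula in \cite{gpp} is written differently, so we check that it is the
same. Put
\begin{align*}
O&=b_1+b_3+b_5+b_7, & p&=\min(b_2,b_8),\\
E&=b_2+b_4+b_6+b_8, & q&=\min(b_1,b_7),
\end{align*}
and let $\delta$ be $\lfloor(O-E)/2\rfloor$ clamped to the interval $[-p,q]$.
The statement in \cite{gpp} is
\begin{equation}\label{eq:cqold}
\VMCAP(CQ_3,K_2,b)=\min\begin{pmatrix*}[l]
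O-\delta,\quad E+\delta,\\
b_2+b_3+b_4+b_5+b_7,\\
b_1+b_3+b_5+b_6+b_8,\\
b_2+b_4+b_5+b_6+b_7,\\
b_1+b_3+b_4+b_6+b_8
\end{pmatrix*}.
\end{equation}
Now $N-M$ is the least capacity of the complement of a triple. The triples
$681$, $724$, $813$, $572$ give the last four rows of \eqref{eq:cqold}. The
triples $246$, $468$ together give $O+p$, and $135$, $357$ give $E+q$. So it
suffices to show that
\[
\min(O-\delta,\ E+\delta)=\min\bigl(\lfloor N/2\rfloor,\ O+p,\ E+q\bigr).
\]
The two integers on the left add up to $N$, and
$-p\leqslant\delta\leqslant q$. Hence the left side is at most each of the
three terms on the right. It also equals one of them. Indeed, before clamping
we have $E+\delta=\lfloor N/2\rfloor$, so the left side is
$\lfloor N/2\rfloor$, $O+p$ or $E+q$ according as clamping keeps, raises or
lowers $\delta$.

\section{\texorpdfstring{$\VMCAP(CQ_3,C_4,b)$}{VMCAP(CQ3, C4, b)}}

In Fig.~\ref{fig:circle} every edge is a clockwise step of $3$, $4$ or $5$
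positions. The four steps of a $4$-cycle add up to a multiple of $8$, hence to
$16$. Two successive steps cannot add up to $8$, since they would retrace an
edge. This leaves only the pattern $4,3,4,5$, up to rotation, which visits the
positions $x,\,x+4,\,x+7,\,x+3$ modulo $8$. Thus the vertex sets of the
$4$-cycles are exactly the unions of two neighboring diameters.

The diameters follow one another cyclically in the order $12,34,56,78$. So
Lemma~\ref{lem:choice} applies with $\mathcal X=\{\{1,2\},\{5,6\}\}$ and
$\mathcal Y=\{\{3,4\},\{7,8\}\}$. The diameters are disjoint, and $\{i,j\}$
can be used $\min(b_i,b_j)$ times. Therefore
\begin{multline}\label{eq:cqc4}
\VMCAP(CQ_3,C_4,b)=\\
\min\begin{pmatrix*}[l]
\min(b_1,b_2)+\min(b_5,b_6),\\
\min(b_3,b_4)+\min(b_7,b_8)
\end{pmatrix*}.
\end{multline}

\section{\texorpdfstring{$\VMCAP(Q_{3,3},K_2,b)$}{VMCAP(Q33, K2, b)}}

In a complete bipartite graph with sides $L$ and $R$, an edge is any vertex of
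$L$ together with any vertex of $R$. By Lemma~\ref{lem:choice},
\begin{equation}\label{eq:kmn}
\VMCAP(K_{m,n},K_2,b)=\min\bigl(b(L),\ b(R)\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:q2}
\VMCAP(Q_{3,3},K_2,b)=\min\begin{pmatrix*}[l]
b_1+b_3+b_5+b_7,\\ b_2+b_4+b_6+b_8
\end{pmatrix*}.
\end{equation}

\section{\texorpdfstring{$\VMCAP(Q_{3,3},C_4,b)$}{VMCAP(Q33, C4, b)}}

The vertex sets of the $4$-cycles of $Q_{3,3}$ are the unions of two odd and
two even vertices. Let $\mathcal X$ consist of all pairs of odd vertices, and
$\mathcal Y$ of all pairs of even vertices. Each family is the edge set of a
$K_4$, so Lemma~\ref{lem:choice} gives
\begin{multline}\label{eq:q4}
\VMCAP(Q_{3,3},C_4,b)=\\
\min\begin{pmatrix*}[l]
\VMCAP(K_4,K_2,(b_1,b_3,b_5,b_7)),\\
\VMCAP(K_4,K_2,(b_2,b_4,b_6,b_8))
\end{pmatrix*}.
\end{multline}
Both entries are evaluated by \eqref{eq:k42} after sorting. This completes the
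proof of every formula in Table~\ref{tab:main}.

\section{Related work}

The problem and the formulas in Table~\ref{tab:main}, apart from the two-term
form \eqref{eq:cq}, are taken from \cite{gpp}. That paper also contains the
descriptions of the $4$-cycles of $CQ_3$ and $Q_{3,3}$. Our
Lemma~\ref{lem:choice} is its argument for $(Q_{3,3},C_4)$, stated so that it
covers four cases. Its auxiliary results on vertex merging, normalization,
ladders and unimodality are neither used nor reproved here.

Lemma~\ref{lem:wrap} is not new. For single-vertex arcs it is McNaughton's
wrap-around rule \cite{mcnaughton}, and Lemma~\ref{lem:kn} is a folklore
consequence of that rule. Periodic coloring around a circle appears in the work
of Orlin, Bonuccelli and Bovet on proper circular-arc graphs \cite{obb}.
Gijswijt \cite{gijswijt} proves a much more general integer decomposition
theorem that covers circular-ones matrices.

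The graph of Fig.~\ref{fig:circle} is well known as the Wagner graph, the
circular clique $K_{8/3}$, or the web $W^8_3$. Colorings of webs with equal
multiplicities at all vertices are determined in \cite{campelo}. What we add
is the use of this drawing for the capacity problem, together with the padding
of the vertex opposite a heaviest triple. To our knowledge, this proof of
Lemma~\ref{lem:cq} has not appeared before.

Splitting a vertex into tokens and adding dummy vertices are both standard
devices of matching theory \cite{tutte,berge}. That theory offers another route
to \eqref{eq:cq}, through the Tutte--Berge formula \cite{berge}, or through the
theorem of Fulkerson, Hoffman and McAndrew \cite{fhm,mahmoodian}, which applies
because $CQ_3$ has no two disjoint odd cycles. Such a derivation needs a
general existence theorem for non-bipartite matchings, followed by an analysis
of its conditions on $CQ_3$. The proof of Lemma~\ref{lem:cq} needs neither,
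since it writes the matching down.

\section{Conclusion}

All seven capacity formulas of \cite{gpp}, and its two general families, follow
from independent choices and the wrap-around rule. On the crossed cube the
number of 2-vNUMA VMs is limited only by the total capacity and by the capacity
outside a heaviest triple.

The proof of Lemma~\ref{lem:cq} also applies to some larger networks. Put
vertices $0,\dots,n-1$ on a circle and link those at circular distance at least
$d$, where $d\geqslant1$ and $n\geqslant3d-1$. If $A=\{0,\dots,d-1\}$ is a
heaviest arc of $d$ vertices, then every arc of $d$ vertices through $v=2d-1$
misses $A$. So the same proof gives \eqref{eq:cq} for this graph, with
$M=b(A)$. The crossed cube is the case $n=8$, $d=3$.

\end{document}
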